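\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\md}[1]{\textup{\textsf{#1}}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\lA}{\mathsf{A}}
\newcommand{\lB}{\mathsf{B}}
\newcommand{\lK}{\mathsf{K}}
\newcommand{\lX}{\mathsf{X}}

\begin{document}
\title{Undecidability of Stability and Throughput in\\ Fluid Queuing Networks for UAV Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the resilience of an Unmanned Aerial Vehicle (UAV) traffic network can be decided from its model. Traffic is a single class of fluid, airways have finite buffers, and capacities are switched by a continuous-time Markov chain that represents the weather. We exhibit one tree of 383 links with tandem and merge junctions, unit speeds, and fixed buffers, inflows and weather chain, for which no algorithm decides stability from the rational table of capacities. One branch of this tree is loaded exactly at capacity. If one split link with overflow routing is also allowed, no algorithm approximates the maximum stable inflow of a given source within any constant factor. Here stability means that an exponential moment of the queues is bounded from every initial state. Consequently, for such networks, no algorithmically verifiable sufficient condition for stability is also necessary. The proofs show that free-flowing links can simulate a probabilistic automaton, although the weather switches in an arbitrary order and at arbitrary times.
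\end{abstract}

\section{Introduction}

Delivery and passenger services based on Unmanned Aerial Vehicles (UAVs) will share urban airways whose capacities rise and fall with the weather. Before assigning flows to such a network, a designer needs to know whether the queues will remain bounded, and how much traffic can be admitted.

Zhou, Jin and Sun~\cite{zjs} posed these questions in a fluid queuing model. Flows between links follow a fundamental diagram, as in the cell transmission model~\cite{daganzo}, and capacities follow a finite-state Markov chain. They studied the single link, the tandem link and the merge link as components from which, together with the split link, general networks are assembled. For the tandem and the merge they gave a necessary condition, that inflow not exceed mean capacity, and a sufficient condition in the form of a bilinear inequality. Spillback leaves a gap between the two. The natural goal of this program is a verifiable condition that is both necessary and sufficient for an assembled network, and with it a way to compute throughput. In this paper we prove that this goal cannot be reached in general.

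Positive results for related models rest on the Foster--Lyapunov criterion~\cite{mt} for piecewise-deterministic Markov processes~\cite{davis}. Jin and Amin obtained separate necessary and sufficient conditions for links in series~\cite{ja1,ja2}. Tang and Jin~\cite{tj} obtained sufficient conditions for acyclic networks with one origin and one destination. Their conditions are exact in special cases, such as infinite buffers, and can be tightened by using richer Lyapunov functions. One might hope that a sufficiently rich family closes the gap. Our results rule this out for every family that an algorithm can search.

The closest earlier results are those of Gamarnik~\cite{gamarnik} and of Gamarnik and Katz~\cite{gk}, who proved that stability is undecidable for constrained random walks and for multiclass queues under priority policies. The networks of~\cite{gk} simulate a counter machine. They use many job classes, routes that visit servers in opposite orders, and deterministic arrival and service times that act as a clock. None of these is available here. There is one class of traffic, it moves down a tree, and the flows are Lipschitz functions of the densities. We know of no earlier undecidability result for the stability of such networks.

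Our reduction starts from the emptiness problem for probabilistic automata~\cite{nh,rote}, which Blondel and Tsitsiklis~\cite{bt} used for switched linear systems in discrete time. The main obstacle is that the weather does not respond to the traffic and has exponential holding times. It can therefore skip an instruction, interrupt it or overrun it. Letting free choices guess a computation, and penalizing wrong guesses, is a familiar device for weighted automata~\cite{abk}. We realize it with capacity constraints: an illegal step makes a capacity bind, and the vehicles held back are the penalty. A potential function shows that the penalty outweighs anything gained by the illegal step. The load of a certain set of links can then fall below a fixed level if and only if the automaton accepts a word. Since every finite weather pattern recurs approximately, this possibility decides the long-run behavior.

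The contributions are the following. In all of them the speeds are $v=w=1$, the buffers differ from link to link, and the only input is the rational table of capacities.
\begin{enumerate}
\item For one fixed tree of tandem and merge links, stability in the sense of~\cite{zjs} is undecidable (Theorem~\ref{th1}). It cannot even be distinguished from almost sure linear growth. One branch of this tree is loaded exactly at capacity.

\item For every $\varepsilon\in(0,1)$ there is a fixed network with one overflow split link for which no algorithm distinguishes throughput at most $\varepsilon$ from throughput at least $1$ (Theorem~\ref{th2}). Throughput refers to one source, and requires some bounded exponential moment from every initial state.

\item For the first network, no algorithmically checkable certificates cover all stable cases. For the second, none cover all unstable cases (Corollary~\ref{cor}).
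\end{enumerate}

\section{Preliminaries}

We write $|\cdot|$ for the 1-norm, $\ev_k$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $x^{\pm}=\max\{\pm x,0\}$.

A \emph{network} is a finite tree of links directed toward one exit link. Each link has at most two predecessors. A link $j$ without predecessors is a \emph{source}; it has an infinite buffer and a constant inflow $a_j$. Every other link $k$ is \emph{finite}, with density $q_k\in[0,\theta_k]$. The weather mode $I(t)$ is a continuous-time Markov chain on a finite set $\mathcal I$, with transition rate matrix $\Lambda=(\lambda_{ii'})$. In mode $i$, link $j$ has capacity $c_{ji}\ge0$. We call $(c_{ji})$ the \emph{capacity table}.

We use the flow diagrams of~\cite{zjs} with free-flow and congestion speeds $v=w=1$. The sending flow of link $j$ is $s_j=\min\{q_j,c_{ji}\}$, and its outflow is
\begin{equation}\label{flows}
f_j=\begin{cases}
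s_j, & j\text{ is the exit link},\\
\min\{s_j,\ \theta_k-q_k\}, & j\text{ alone feeds }k\text{ (tandem)},\\
\min\Big\{s_j,\ \dfrac{q_j}{q_j+q_{j'}}(\theta_k-q_k)\Big\}, & j\text{ and }j'\text{ feed }k\text{ (merge)},
\end{cases}
\end{equation}
with $0/0=0$. The derivative of each density is inflow minus outflow. As in~\cite{zjs}, our finite links satisfy $c_{ki}\le \frac{vw}{v+w}\theta_k$. We do not require different links to have the same maximum capacity.

A split link needs a routing rule, which~\cite{zjs} leaves open. In Section~\ref{secsplit} only, we use the following one. An \emph{overflow split link} $j$ with metering rate $b$ is the only predecessor of a link $k$. It discharges at rate $f_j=s_j$. The part $\min\{s_j,b,\theta_k-q_k\}$ enters $k$, and the remainder leaves the network.

All these flows are Lipschitz in $q$. Indeed, wherever the merge term is smaller than $q_j$, its partial derivatives are at most $1$ in absolute value. Hence the density process $Q(t)$ is uniquely defined, and it depends continuously on the initial state and on the switching times.

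\begin{definition}\label{defstable}
The network is \emph{stable with exponent} $\beta>0$ if, for every initial condition,
\begin{equation}\label{stable}
\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\big[\exp(\beta|Q(s)|)\big]\,ds<\infty .
\end{equation}
It is \emph{stable} if this holds for some $\beta>0$. The \emph{throughput} of a source is the supremum of its inflows for which the network is stable, the other inflows being fixed (and is $0$ if there are none).
\end{definition}
The definition in~\cite{zjs} is the case $\beta=1$. Multiplying all buffers, capacities and inflows by a constant multiplies the trajectories by that constant, so $\beta$ reflects the unit of traffic.

Link $j$ is \emph{unimpeded} if $f_j=s_j$. At a merge of $j$ and $j'$ into $k$,
\begin{align}
q_j+q_{j'}+q_k\le\theta_k\ &\Longrightarrow\ j\text{ and }j'\text{ are unimpeded},\label{M1}\\
c_{ji}+q_{j'}+q_k\le\theta_k\ &\Longrightarrow\ j\text{ is unimpeded}.\label{M2}
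\end{align}
The first is immediate. If its hypothesis fails, the merge term in \eqref{flows} is at least $\theta_k-q_k-q_{j'}$, which gives the second.

A \emph{script} is a finite list of modes with durations. Steps of zero duration are omitted, and equal consecutive modes are joined. A \emph{$\delta$-copy} of a script is a time interval in which the weather passes through the same modes, with each duration changed by at most $\delta$. All our transition rates will be positive. By the Markov property, every window of a suitable fixed length then contains a $\delta$-copy with conditional probability bounded away from zero, given the past. Comparison with independent trials gives the following.
\begin{itemize}
\item[(R)] For each script and each $\delta>0$, the number of disjoint $\delta$-copies before time $t$ almost surely grows at least linearly in $t$. The time needed to complete any fixed number of them has an exponentially decaying tail.
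\end{itemize}

Finally, an \emph{automaton} consists of two rational column-stochastic $18\times18$ matrices $M_1,M_2$ and a rational probability vector $\pi$. Let $h=\ev_1-\frac1{18}\mathbf 1$. For a word $\omega=u_1\dots u_n$ over $\{1,2\}$, with $n\ge0$, put $M_\omega=M_{u_n}\cdots M_{u_1}$. The word is \emph{accepted} if $h^TM_\omega\pi>0$, and the automaton is \emph{empty} if it accepts no word. We use one external result, due to Rote~\cite[Theorem~1(c)]{rote}:
\begin{itemize}
\item[(U)] No algorithm decides whether a given automaton is empty.
\end{itemize}
Admitting the word of length zero does not affect (U), since one can test the starting vectors $M_1\pi$ and $M_2\pi$ separately. The nonempty automata can be enumerated by trying all words. Hence, by (U), the empty ones cannot be enumerated.

\section{Main Results}

We first translate an automaton into a switching system that tolerates arbitrary switching. We then realize this system with tandem and merge links, and attach two different outlets to it.

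\subsection{A Switching System with Tests}

The state is $x=(\tau,y,z)$. Here $\tau=(\tau_*,\tau_0,\tau_1,\tau_2)$ is a probability vector over four \emph{positions}, and $y,z\in\mathbb R^{18}$ satisfy $|y|,|z|\le1$. Write $\zeta=\mathbf 1^Tz$. The \emph{tests} are the 76 affine functions
\[
\pm y_k,\quad \pm z_k\quad(1\le k\le18),\qquad 1-\tau_0,\quad 1-\tau_1,\quad 1-\tau_2,\quad \tau_* .
\]
Table~\ref{tabprog} defines 60 \emph{program modes}. Mode $i$ has a set of tests $\mathcal T_i$ and a target state $\xi_i$, whose $\tau$-component is concentrated on the listed position. Every test in $\mathcal T_i$ vanishes at $\xi_i$.

\begin{table}[H]
\centering
\caption{Program modes, where $u\in\{1,2\}$ and $1\le k\le18$.}\label{tabprog}
\begin{tabular}{|l|c|c|l|}
\hline
Mode & Position & Target for $(y,z)$ & Tests\\ \hline
\md{rest} & $*$ & $(0,0)$ & none\\
\md{start} & $0$ & $(0,0)$ & all $\pm y_k$, all $\pm z_k$\\
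\md{load} & $0$ & $(\pi,0)$ & $1-\tau_0$\\
\md{choose}$(u)$ & $u$ & $(0,0)$ & $\tau_*$, all $\pm z_k$\\
\md{forward}$(u,k)$ & $u$ & $(-\ev_k,M_u\ev_k)$ & $1-\tau_u$\\
\md{return} & $0$ & $(0,0)$ & $\tau_*$, all $\pm y_k$\\
\md{back}$(k)$ & $0$ & $(\ev_k,-\ev_k)$ & $1-\tau_0$\\ \hline
\end{tabular}
\end{table}

In mode $i$, the state and an accumulated penalty $L$ evolve by
\begin{equation}\label{abstract}
\dot x=\xi_i-x,\qquad \dot L=P_i(x)-L,\qquad P_i(x)=10\sum_{\chi\in\mathcal T_i}\chi(x)^+ .
\end{equation}
The intended run loads $\pi$ into $y$. For each letter $u$ it then transfers $y$ to $z$ through $M_u$, and transfers $z$ back to $y$. The result is measured by the payoff
\[
G(x)=h^T(y+z)-2\zeta^+-2\tau_* .
\]

\begin{proposition}\label{p1}
If the automaton is empty, then every solution of \eqref{abstract} with $x(0)=\xi_{\md{rest}}$ and $L(0)=0$ satisfies $G(x(t))\le L(t)$ for all $t$, whatever the order and the durations of the modes.
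\end{proposition}
\begin{proof}
See Appendix~\ref{ap1}.
\end{proof}

\subsection{Tandem Queues as Sensors}

Set
\[
\phi=50\cdot126,\qquad r=8\phi,\qquad R=127r .
\]
The \emph{evaluator} is the following tree of 380 links. Level $0$ consists of 126 \emph{sensors}, each fed in tandem by its own source. Level $1$ has 64 links. The sensors merge in pairs into 63 of them, and the last is fed in tandem by an \emph{auxiliary source}. The links of each level $1,\dots,6$ merge in pairs into the next level. Level $7$ is a single link $\rho$, the \emph{root}. All 127 sources have inflow $4\phi$. Let $S_\ell$ be the total density on level $\ell$.

For a finite link $k$, let $N_k$ be the number of sources upstream of it. Put $\bar c_k=(r+2)N_k-1$, and let $\theta_k$ be $2\bar c_k$ plus the buffers of the finite predecessors of $k$. Links on levels $1,\dots,7$ have capacity $\bar c_k$ in all modes.

Sensor $k$ is assigned an affine function $\psi_k$, and its density is meant to track $50+\psi_k(x)$:
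\begin{itemize}
\item each test $\chi$ has a \emph{test sensor}, with $\psi_k=10\chi$;
\item the \emph{output sensor} $o$ has $\psi_o=h^T(y+z)-2\zeta-2\tau_*$;
\item the \emph{guard sensor} $g$ has $\psi_g=2\zeta$;
\item one sensor has $\psi_k=-20-18\tau_*-h^T(y+z)$, and the other 47 have $\psi_k=0$.
\end{itemize}
Then $\sum_k\psi_k=0$ and $|\psi_k|\le40$. We add three modes to the program modes, making 63 in all. Table~\ref{tabcap} gives the remaining capacities. In every mode, the capacity of a sensor is at least that of its source.

\begin{table}[H]
\centering
\caption{Capacities of the sources and sensors.}\label{tabcap}
\begin{tabular}{|l|l|l|l|}
\hline
Mode & Source of sensor $k$ & Sensor $k$ & Auxiliary source\\ \hline
program & $50+\psi_k(\xi_i)$ & $50$ if its test is in $\mathcal T_i$, & $0$ in \md{rest},\\
mode $i$ & & otherwise $\bar c_k$ & otherwise $\phi$\\ \hline
\md{settle} & $50$ for $k=o,g$, & $\bar c_o$ for $o$, $50$ for $g$, & $\phi$\\
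 & otherwise $0$ & otherwise $0$ & \\ \hline
\md{calm} & $2\phi$ & $\bar c_k$ & $2\phi$\\ \hline
\md{flush} & $r$ & $\bar c_k$ & $r$\\ \hline
\end{tabular}
\end{table}

Let $t_1$ be the sum of the finite buffers of the evaluator, and let $D=16t_1$. For $i\ne i'$ the transition rates are
\begin{equation}\label{rates}
\lambda_{ii'}=\begin{cases}1,& i\ne\md{flush},\\ 1/(6200D),& i=\md{flush}.\end{cases}
\end{equation}
Thus the automaton enters only through the capacities in the program modes.

The evaluator is \emph{primed} if all its sources have density at least $2\phi$. Since $\dot q_j\ge4\phi-q_j$ at these sources, it stays primed once it is primed, and it is always primed from time $1$ on. The sending flows of its sources then equal their capacities in every mode except possibly \md{flush}. The evaluator is \emph{ready} if it is primed and $\phi N_k\le q_k\le rN_k$ for all its finite links.

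\begin{proposition}\label{p2}
The following hold for every automaton.
\begin{enumerate}
\item[(a)] Suppose that the root is unimpeded and that one of \md{rest}, \md{calm}, \md{flush} is held. After time $t_1$, all links of the evaluator are unimpeded. If the sources send at their capacities, each finite density $q_k$ converges to the total capacity of the sources upstream of $k$, uniformly in the initial state.
\item[(b)] While the root is unimpeded, the set $\tilde{\mathcal Q}=\{q_k\le rN_k\text{ for all finite }k\}$ is invariant in every mode. On this set all links are unimpeded, and $f_k=q_k$ for every finite link whose current capacity is $\bar c_k$.
\item[(c)] Suppose that the root is unimpeded whenever the mode has been \md{flush} for the last $t_1$ time units. Then there are $\beta_0>0$ and $C_0<\infty$, independent of the automaton and of the initial condition, such that $\limsup_{t\to\infty}\mathbb E[e^{\beta_0Q_j(t)}]\le C_0$ for every source $j$ of the evaluator.
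\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap2}.
\end{proof}

The next proposition is the core of the reduction.

\begin{proposition}\label{p3}
Suppose that the root is unimpeded throughout.
\begin{enumerate}
\item[(a)] If the automaton is empty and the evaluator is ready at time $0$, then $S_\ell(t)\ge\phi$ for all $0\le\ell\le7$, all $t\ge0$ and every weather path.
\item[(b)] If the automaton is nonempty, there is a script $\Sigma$, using neither \md{calm} nor \md{flush}, that takes every primed state to a state with $S_\ell<\phi$ for all $0\le\ell\le7$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap3}.
\end{proof}

\subsection{Network of Tandem and Merge Links}

To obtain the network $\mathcal N_1$, add a source $\lA$ with inflow $1$ and constant capacity $1$. It feeds a link $\lB$ with buffer $2$ and constant capacity $1$. Link $\lB$ and the root merge into the exit link $\lX$, whose buffer is
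\[
\theta_{\lX}=H^*-7\phi,\qquad\text{where}\quad H^*=126r+8R+2 .
\]
The capacity of $\lX$ is $3R$ in \md{calm} and \md{flush}. In any other mode it is $1$ plus the total capacity of the sources of the evaluator.

A long \md{flush} brings the total density of the finite links close to $H^*$. The program modes then move this traffic between the evaluator and $\lX$. The buffer of $\lX$ is just large enough to avoid spillback as long as levels $0,\dots,6$ together hold at least $7\phi$.

\begin{theorem}\label{th1}
There is a tree network with 383 links, only tandem and merge junctions, speeds $v=w=1$, fixed rational buffers and inflows, and a fixed irreducible weather chain with 63 modes and rational rates, that has the following property. From any automaton one can compute a rational capacity table such that:
\begin{enumerate}
\item[(i)] if the automaton is empty, the network is stable with exponent $1$;
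\item[(ii)] if it is nonempty, then $\liminf_{t\to\infty}|Q(t)|/t>0$ almost surely, from every initial condition.
\end{enumerate}
Hence, given the capacity table of this network, both stability and stability with exponent $1$ are undecidable.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap4}. The network is $\mathcal N_1$ after a fixed change of the unit of traffic.
\end{proof}

The mean capacity condition holds on every link in both cases. Indeed, \md{flush} has stationary probability above $1/2$, and in this mode every link other than $\lA$ and $\lB$ has capacity at least twice its nominal load. Links $\lA$ and $\lB$ are loaded exactly at capacity. The queue at $\lA$ therefore never shrinks, and the bound in \eqref{stable} depends on the initial condition, as the definition in~\cite{zjs} allows. The next result needs neither a critical inflow nor this dependence.

\subsection{Network with One Split Link}\label{secsplit}

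Fix $\varepsilon\in(0,1)$ and an integer $\Theta\ge16\phi/\varepsilon$. To obtain $\mathcal N_2(\varepsilon)$, make the root of the evaluator an overflow split link with metering rate $\phi$. It feeds a link $\lK$ with capacity $\phi$ and buffer $\Theta+\phi$. A source $\lA$ with inflow $a$ and capacity $2$ feeds a link $\lB$ with capacity $2$ and buffer $4$. Links $\lK$ and $\lB$ merge into the exit link $\lX$, which has capacity $\phi+3$ and buffer $4\phi$. These four capacities do not depend on the mode. The network has 384 links, and its weather chain is \eqref{rates}.

A congested link $\lK$ takes almost the whole share of the merge. It can clear only if the density at the root repeatedly falls below $\phi$.

\begin{theorem}\label{th2}
Consider $\mathcal N_2(\varepsilon)$ with the capacity table of an automaton.
\begin{enumerate}
\item[(i)] If the automaton is empty, there is an initial state from which $Q_{\lA}(t)\ge(a-\varepsilon)t$ on every weather path. So the throughput of $\lA$ is at most $\varepsilon$.
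\item[(ii)] If it is nonempty, there are $\beta>0$ and $C<\infty$, depending on the automaton, such that $\limsup_{t\to\infty}\mathbb E[e^{\beta|Q(t)|}]\le C$ for all $a\le1$ and all initial conditions. So the throughput of $\lA$ is at least $1$.
\end{enumerate}
Hence no algorithm approximates throughput within any constant factor for networks with one overflow split link.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap5}.
\end{proof}

\begin{corollary}\label{cor}
No algorithm enumerates the rational capacity tables for which the network of Theorem~\ref{th1} is stable, or those for which it is stable with exponent $1$. No algorithm enumerates the tables for which $\mathcal N_2(\varepsilon)$ with $a=1$ is unstable.
\end{corollary}
\begin{proof}
By Theorems~\ref{th1} and~\ref{th2}, any of these enumerations would yield an enumeration of the empty automata.
\end{proof}

Consider any sufficient condition for stability that asks for a finite certificate which an algorithm can check. Examples are bilinear inequalities of any size and sum-of-squares Lyapunov certificates of any degree. The tables that satisfy such a condition can be enumerated. By Corollary~\ref{cor}, the condition misses some stable table of the network in Theorem~\ref{th1}.

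\section{Numerical Examples}

Two exact calculations illustrate the mechanism. Both start from the equilibrium of \md{start}, where $\tau_0=1$, $y=z=0$, each sensor has density $50+\psi_k(x)$, and $S_0=\phi=6300$.

\subsection{A Legal Run}
Let $\pi=\ev_1$, so that the word of length zero is accepted. Holding \md{load} for time $\ln2$ gives $y=\ev_1/2$. The output sensor then has density $50+17/36$, and $S_0$ is still $6300$. In \md{settle} this sensor relaxes to $50$, and no other sensor changes. After time $t$ in that mode,
\[
S_0=6300-\tfrac{17}{36}(1-e^{-t})<\phi .
\]

\subsection{An Illegal Run}
Suppose instead that $M_1\ev_2=\ev_1$, and that the weather enters \md{forward}$(1,2)$ without first visiting \md{choose}$(1)$. After time $t$ it has created the spurious output $h^T(y+z)=1-e^{-t}$. The sensor of the test $1-\tau_1$ starts at density $60$. Its inflow and its capacity are both $50$, so it stays at $60$, while the value that it should track falls to $50+10e^{-t}$. It thus retains an excess of $10(1-e^{-t})$, which is ten times the spurious output.

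\section{Conclusion}

We have shown that stability is undecidable for a fixed tree of tandem and merge links in Markovian weather, and that throughput cannot be approximated once an overflow split link is allowed. For general networks, some gap between verifiable necessary and sufficient conditions is therefore unavoidable. Our networks are large and their capacities are finely tuned. The theorems say nothing about a single merge, a pure line of links, or randomly perturbed capacity tables. They show that an exact design method must restrict the topology, the junction rules or the way in which the weather acts on the capacities.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{p1}}\label{ap1}

For $y\in\mathbb R^{18}$ define
\[
\gamma(y)=\max\Big\{0,\ \sup_\omega h^TM_\omega y\Big\}.
\]
This function is positively homogeneous and subadditive. It is $1$-Lipschitz, because the $M_u$ are stochastic and the entries of $h$ lie in $[-1,1]$. Also $\gamma(y)\ge h^Ty$ and $\gamma(M_uy)\le\gamma(y)$. Emptiness means $\gamma(\pi)=0$. Associate with the four positions the following functions of $(y,z)$:
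\[
\gamma_*=0,\qquad \gamma_0=\gamma(y+z),\qquad
\gamma_u=\max\{\gamma(M_uy+z),\ \gamma(y+z)-2\zeta\}\quad(u=1,2).
\]
They are convex, positively homogeneous and $3$-Lipschitz, with values in $[0,4]$ on the state space. Put $W(x)=\sum_p\tau_p\gamma_p(y,z)$.

We first show that $G\le W$. Let $G_0=h^T(y+z)-2\zeta^+$, so that $G_0\le2$. Since $\gamma_p\ge G_0$ for $p\ne*$, we have $W\ge(1-\tau_*)G_0\ge G_0-2\tau_*=G$.

Next we show that $\dot W+W\le P_i$ in each mode $i$, where $\dot W$ is the right derivative. Let the mode have position $m$ and target $d$ for $(y,z)$. Let $\partial_d\gamma_p$ be the one-sided derivative of $\gamma_p$ in the direction $d$. In time $s$, the pair $(y,z)$ moves to $e^{-s}\big((y,z)+(e^s-1)d\big)$. By homogeneity, $\dot\gamma_p=\partial_d\gamma_p-\gamma_p$. Therefore
\begin{equation}\label{Wdot}
\dot W+W=\sum_p\tau_p(\gamma_m-\gamma_p)+\sum_p\tau_p\,\partial_d\gamma_p .
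\end{equation}
In the modes with $d=0$ the second sum vanishes, and we bound the first.
\begin{itemize}
\item In \md{rest}, it equals $-W\le0$.
\item In \md{start}, it is at most $\gamma_0\le|y|+|z|$.
\item In \md{choose}$(u)$, note that $\gamma_0=\gamma_1=\gamma_2=\gamma(y)$ when $z=0$. By the Lipschitz bound, the sum is at most $6|z|+4\tau_*$.
\item In \md{return}, note that $\gamma_0\le\gamma_1$ and $\gamma_0\le\gamma_2$ when $y=0$. So the sum is at most $6|y|+4\tau_*$.
\end{itemize}
Each of these bounds is at most $P_i$. In the other modes we have $\partial_d\gamma_m\le0$, for the following reasons.
\begin{itemize}
\item In \md{load}, $\gamma(y+z+s\pi)\le\gamma(y+z)+s\gamma(\pi)=\gamma(y+z)$ for $s\ge0$.
\item In \md{back}$(k)$, the direction $d$ leaves $y+z$ unchanged.
\item In \md{forward}$(u,k)$, it leaves $M_uy+z$ unchanged. It raises $\gamma(y+z)$ at rate at most $|M_u\ev_k-\ev_k|\le2$, and raises $2\zeta$ at rate exactly $2$.
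\end{itemize}
Since $|d|\le2$, we also have $\partial_d\gamma_p\le6$ for all $p$. So in these modes \eqref{Wdot} is at most $(4+6)(1-\tau_m)=P_i$.

The function $W(x(t))$ is Lipschitz in $t$, and $W=L=0$ at time $0$. Hence $W\le L$ at all times, and so $G\le L$. \qed

\subsection{Proof of Proposition~\ref{p2}}\label{ap2}

If $q_k\le\bar c_k$, then $\theta_k-q_k$ is at least $\bar c_k$ plus the buffers of the finite predecessors of $k$. By \eqref{flows} and \eqref{M1},
\begin{equation}\label{clear}
q_k\le\bar c_k\ \Longrightarrow\ \text{the predecessors of $k$ are unimpeded}.
\end{equation}

(a) In these modes each finite link $k$ has capacity $\bar c_k$ and inflow at most $\bar c_k-1$. If it is unimpeded, its density falls at rate at least $1$ whenever $q_k\ge\bar c_k$. So $q_k\le\bar c_k$ holds permanently after time $\theta_k$. Apply this and \eqref{clear} successively, starting at the root. After time $t_1$, all links are unimpeded and $f_k=q_k$ for all finite links. If the source flows are constant, the finite densities then obey a triangular linear system with diagonal entries $-1$ and the stated equilibrium. Their initial values are bounded, so the convergence is uniform.

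(b) Consider first the dynamics in which all links are taken to be unimpeded. The inflow of a sensor is at most $\min\{r,c_{ki}\}$, so the bound $q_k\le r$ is preserved. By induction on the level, any other finite link has inflow at most $rN_k\le\bar c_k$, so $q_k\le rN_k$ is preserved. By \eqref{clear}, these dynamics agree with the true ones on $\tilde{\mathcal Q}$. Uniqueness of solutions gives the claim.

(c) Call the window $[nD,(n+1)D]$ \emph{good} if the mode is \md{flush} throughout its last seven eighths. By \eqref{rates}, this has conditional probability at least $(1-e^{-D/8})e^{-1/100}>0.9$, given the past. By the hypothesis and (a), the sources are unimpeded during the last three quarters of a good window.

If $Q_j(nD)\ge r(D+1)$, then $Q_j\ge r$ throughout the window. The inflow is $r/2$. Hence the increment of $Q_j$ is always at most $rD/2$, and it is at most $-rD/4$ if the window is good. Choose $\beta_0>0$ so small that
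\[
\kappa_0=0.1\,e^{\beta_0rD/2}+0.9\,e^{-\beta_0rD/4}<1 .
\]
Then
\[
\mathbb E\big[e^{\beta_0Q_j((n+1)D)}\big]\le\kappa_0\,\mathbb E\big[e^{\beta_0Q_j(nD)}\big]+e^{\beta_0r(2D+1)} .
\]
Iterate this inequality, and use that $Q_j$ grows by at most $rD/2$ inside a window. \qed

\subsection{Proof of Proposition~\ref{p3}}\label{ap3}

Alongside the network, let $(x,L)$ follow \eqref{abstract} in the program modes. Let it follow the equations of \md{rest} in \md{calm} and \md{flush}, and stay constant in \md{settle}. Define the tracking errors
\[
\eta_k=q_k-50-\psi_k(x),\qquad\text{so that}\qquad S_0-\phi=\sum_k\eta_k .
\]
Suppose that the evaluator is primed and lies in $\tilde{\mathcal Q}$. By Proposition~\ref{p2}(b), in a program mode $i$,
\begin{equation}\label{err}
\dot\eta_k=\begin{cases}-\eta_k+(\psi_k(x)+\eta_k)^+, & \text{if the test of $k$ is in }\mathcal T_i,\\ -\eta_k, &\text{otherwise}.\end{cases}
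\end{equation}
Here we used $\min\{q_k,50\}=q_k-(q_k-50)^+$. In \md{calm} and \md{flush}, each sensor has inflow at least $2\phi>90$, so $\dot\eta_k\ge-\eta_k$. In \md{settle},
\begin{equation}\label{errs}
\dot\eta_o=-\psi_o(x)-\eta_o,\qquad \dot\eta_g=(-2\zeta-\eta_g)^+,\qquad \dot\eta_k=0\quad(k\ne o,g).
\end{equation}

(a) Take $x(0)=\xi_{\md{rest}}$ and $L(0)=0$. Deleting the periods spent in \md{settle} turns $(x,L)$ into a solution of \eqref{abstract}. So $G(x)\le L$ at all times, by Proposition~\ref{p1}. In a ready state all errors are positive. By the equations above, $\eta_k\ge0$ at all times for every $k\neq o$. Define
\[
\Delta_1=\sum_{k\text{ a test sensor}}\eta_k-L,\qquad \Delta_2=\eta_o+\eta_g+L .
\]
Both are positive at time $0$. Outside \md{settle} we have $\dot\Delta_1\ge-\Delta_1$, because $(\psi_k+\eta_k)^+\ge\psi_k^+$ for test sensors. There we also have $\dot\Delta_2\ge-\Delta_2$, because $P_i\ge0$. In \md{settle}, $\Delta_1$ is constant. Moreover, \eqref{errs} and $\eta_g\ge0$ give
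\[
\dot\Delta_2\ge-\psi_o(x)-\eta_o+2\zeta^--\eta_g=-G(x)-\eta_o-\eta_g\ge-\Delta_2 .
\]
Thus $\Delta_1,\Delta_2\ge0$ at all times, and $S_0-\phi\ge\Delta_1+\Delta_2\ge0$.

In \md{rest}, level $1$ receives the flow $S_0\ge\phi$. In every other mode it receives at least $\phi$ from the auxiliary source. Hence $\dot S_1\ge\phi-S_1$, and $\dot S_\ell=S_{\ell-1}-S_\ell$ for $\ell\ge2$. Since $S_\ell(0)\ge\phi$, the claim follows by induction on $\ell$.

(b) For a primed evaluator, outside \md{flush}, the finite densities obey equations that do not involve the source densities. By Proposition~\ref{p2}(a), a long \md{rest} brings them uniformly close to the equilibrium with $x=\xi_{\md{rest}}$ and $\eta=0$. If \md{start} is held from that equilibrium, its tests vanish, so $\eta$ stays $0$ by \eqref{err}. The densities then converge to the equilibrium with $x=\xi_{\md{start}}$ and $\eta=0$. The required inequalities are strict. By continuity, it therefore suffices to find a script that works from this last equilibrium, which lies in $\tilde{\mathcal Q}$. We then put a sufficiently long \md{start} before it, and a sufficiently long \md{rest} before that.

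Set the clock to $0$ and let $\omega=u_1\dots u_n$ be accepted. Write $(\tilde y,\tilde z)=e^t(y,z)$. In a mode with target $d$, this pair has derivative $e^td$. Hold \md{load} for time $\ln2$, which gives $(\tilde y,\tilde z)=(\pi,0)$ and leaves $\eta=0$. Then, for each letter $u$ of $\omega$ in turn, perform four phases:
\begin{enumerate}
\item hold \md{choose}$(u)$ for a time $T$, to be fixed below;
\item for $k=1,\dots,18$, hold \md{forward}$(u,k)$ until $y_k=0$;
\item hold \md{return} for time $T$;
\item for $k=1,\dots,18$, hold \md{back}$(k)$ until $z_k=0$.
\end{enumerate}
These phases take $(\tilde y,0)$ first to $(0,M_u\tilde y)$ and then to $(M_u\tilde y,0)$. Since $\tilde y$ is a probability vector, phases 2 and 4 each satisfy $\int e^t\,dt=1$, and so each lasts at most one time unit.

Throughout, $\tau_*=0$. Also $z=0$ in phase 1, and $y=0$ in phase 3. By \eqref{err}, only the sensors of $1-\tau_0$, $1-\tau_1$ and $1-\tau_2$ acquire errors, and these errors are nonnegative. Put $Y=e^t\sum_k\eta_k$. It is constant in phases 1 and 3. In phases 2 and 4, the active test has value at most $e^{-T}$, because of the preceding phase. Hence
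\[
\dot Y\le Y+10e^{-T}e^t ,
\]
and each such phase replaces $Y$ by at most $3(Y+10e^{-T})$. At the end, $Y\le15\cdot9^ne^{-T}$. Choose $T$ so that this is less than $h^TM_\omega\pi$. Then, at the end of the last phase,
\[
\sum_k\eta_k<h^Ty,\qquad q_o=50+h^Ty,\qquad q_g=50 .
\]
Now hold \md{settle}. Among the sensors only $q_o$ changes, and it tends to $50$. So $S_0<\phi$ after a finite time.

Finally hold \md{rest}, and measure time $s$ from its beginning. The deviations $\sigma_\ell=S_\ell-\phi$ satisfy $\dot\sigma_0=-\sigma_0$ and $\dot\sigma_\ell=\sigma_{\ell-1}-\sigma_\ell$ for $\ell\ge1$. Hence $e^s\sigma_\ell(s)$ is a polynomial of degree $\ell$ with leading coefficient $\sigma_0(0)/\ell!<0$. All eight deviations are therefore negative for large $s$. \qed

\subsection{Proof of Theorem~\ref{th1}}\label{ap4}

Let $H=\sum_{\ell=0}^7S_\ell+q_{\lB}+q_{\lX}$, and let $U\le R$ be the total outflow of the sources of the evaluator. Then
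\begin{equation}\label{Hdot}
\dot H=U+f_{\lA}-\min\{q_{\lX},c_{\lX i}\},\qquad
q_\rho+q_{\lB}+q_{\lX}=H-\sum_{\ell=0}^6S_\ell .
\end{equation}
Summing over the finite links of the evaluator gives $\sum_krN_k=126r+7R$. Hence $H^*=\sum_krN_k+R+2$. Also $8R\le\theta_{\lX}\le9R\le t_1$.

In \md{calm} and \md{flush}, link $\lX$ has capacity $3R$ and inflow at most $\bar c_\rho+1\le2R$. After time $t_1$ in either mode we thus have $q_{\lX}\le3R$, and the root is unimpeded by \eqref{M2}. In particular, Proposition~\ref{p2}(c) applies.

\medskip
(i) Let the automaton be empty. By the last paragraph and Proposition~\ref{p2}(a), a long \md{calm} brings each finite density of the evaluator close to $2\phi N_k$. The inflow of $\lX$ is then below $R/2$. So there is a time $t_2$, independent of the automaton and of the initial state, such that after a \md{calm} of length $t_2$ the evaluator is ready and $q_{\lX}\le R$. In that state $H\le H^*$. Let $T_0$ be the first time at which such a period is completed. By (R), it has an exponentially decaying tail, which does not depend on the automaton.

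From time $T_0$ on, consider the modified dynamics in which the root and $\lB$ are taken to be unimpeded. By Propositions~\ref{p2}(b) and~\ref{p3}(a), the evaluator stays in $\tilde{\mathcal Q}$, and all $S_\ell\ge\phi$. In every mode $c_{\lX i}\ge U+f_{\lA}$. So $\dot H>0$ implies
\[
q_{\lX}<U+f_{\lA}\le R+2-q_{\lB},
\]
and hence $H<H^*$. It follows that $H\le H^*$ at all later times. By \eqref{Hdot},
\[
q_\rho+q_{\lB}+q_{\lX}\le H^*-7\phi=\theta_{\lX}.
\]
By \eqref{M1}, the modified solution solves the true equations. Thus $\lB$ is unimpeded forever after $T_0$.

Now $\dot q_{\lA}\ge1-q_{\lA}$, and after $T_0$ we have $\dot q_{\lB}\le1-q_{\lB}$ whenever $q_{\lB}\ge1$. For $t\ge T_0$ this gives
\[
\dot q_{\lA}=1-\min\{q_{\lA},1,2-q_{\lB}\}\le(1-q_{\lA})^++(q_{\lB}-1)^+\le2e^{-(t-T_0)} .
\]
Hence $\sup_tQ_{\lA}(t)\le q_{\lA}(0)+T_0+2$.

The finite links are bounded, and by convexity the 128 sources satisfy
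\begin{equation}\label{convex}
\exp\Big(\beta\sum_jQ_j\Big)\le\frac1{128}\sum_j\exp(128\beta Q_j).
\end{equation}
Together with Proposition~\ref{p2}(c), this shows that $\mathcal N_1$ is stable with a rational exponent $\beta_1>0$ that does not depend on the automaton. Multiplying all buffers, capacities and inflows by $\beta_1$, and keeping the weather chain, gives exponent $1$.

\medskip
(ii) Let the automaton be nonempty. The rescaling does not affect the claim, so we work with $\mathcal N_1$. Put $J=2q_{\lA}+q_{\lB}$. Then
\[
\dot J=(1-f_{\lA})+(1-f_{\lB})\ge0 .
\]
If $J$ is constant on an interval, then $f_{\lA}=f_{\lB}=1$ there. By \eqref{flows}, this forces
\begin{equation}\label{noloss}
q_{\lA}\ge1,\qquad q_{\lB}=1,\qquad q_\rho+q_{\lB}+q_{\lX}\le\theta_{\lX},
\end{equation}
and so the root is unimpeded on the interval.

Let $q^F$ be the vector of finite densities with $q_k=rN_k$ in the evaluator, $q_{\lB}=1$ and $q_{\lX}=R+1$. It has $H=H^*$. Start from $q^F$, with the evaluator primed and $q_{\lA}\ge1$, and run the script $\Sigma$ of Proposition~\ref{p3}(b). Suppose that $J$ stays constant. By Proposition~\ref{p2}(b), all sources discharge at capacity. So $U+f_{\lA}=c_{\lX i}$, and $H$ does not decrease. At the end of $\Sigma$ all $S_\ell<\phi$, and \eqref{Hdot} gives $q_\rho+q_{\lB}+q_{\lX}>\theta_{\lX}$. This contradicts \eqref{noloss}. Hence $J$ increases during $\Sigma$. By continuity, the same holds from every point of some neighborhood $V$ of $q^F$.

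Next hold \md{flush}, starting from arbitrary finite densities, and suppose that the sources of the evaluator send at capacity. As long as $J$ stays constant, Proposition~\ref{p2}(a) applies, $q_{\lB}=1$, and $\dot q_{\lX}=f_\rho+1-\min\{q_{\lX},3R\}$. So the finite densities approach $q^F$, uniformly in their initial values. Hence there is a time $t_3$ such that, during a \md{flush} of length $t_3$, either $J$ increases or the densities end in $V$.

Consider the script that consists of \md{rest} for a time $t_4$, then \md{flush} for time $t_3$, then $\Sigma$. In \md{rest}, each source of the evaluator grows at rate at least $4\phi-90$. Choose $t_4$ so that all of them exceed $r(t_3+2)$ after time $t_4-1$. In any $1$-copy of the script, they then send at capacity during the last two parts.

The increase of $J$ during those two parts is therefore a continuous function of their durations and of the values, at their beginning, of the finite densities and of $\min\{q_{\lA},1\}$. These values range over a compact set. For the nominal durations we have shown that the increase is positive on all of this set. Hence there is $\delta>0$ such that every $\delta$-copy of the script increases $J$ by at least $\delta$. Since $J$ never decreases, (R) gives $\liminf_tJ(t)/t>0$ almost surely. Since $J\le2|Q|$, claim (ii) follows.

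By Fatou's lemma, linear growth excludes \eqref{stable} for every $\beta$. Undecidability now follows from (U). \qed

\subsection{Proof of Theorem~\ref{th2}}\label{ap5}

The root is an overflow split link, so it is always unimpeded. Thus Propositions~\ref{p2} and~\ref{p3} apply. The inflow of $\lK$ is $\min\{S_7,\ \phi,\ \Theta+\phi-q_{\lK}\}$.

(i) Start with a ready evaluator and $q_{\lK}=\Theta$. By Proposition~\ref{p3}(a), $S_7\ge\phi$ at all times. So the inflow of $\lK$ equals $\phi$ whenever $q_{\lK}\le\Theta$, while its outflow is at most $\phi$. Hence $q_{\lK}\ge\Theta$ forever. By \eqref{flows},
\[
f_{\lB}\le\frac{4}{\Theta}\cdot4\phi\le\varepsilon .
\]
If we also start with $q_{\lB}=4$, conservation of traffic in $\lA$ and $\lB$ gives $Q_{\lA}(t)\ge(a-\varepsilon)t$.

(ii) Link $\lX$ has inflow at most $\phi+2$ and capacity $\phi+3$. So $q_{\lX}\le\phi+3$ from time $4\phi$ on. From then on the evaluator is primed, and $\lK$ is unimpeded by \eqref{M2}. Consequently
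\begin{equation}\label{Kdot}
\dot q_{\lK}\le-(\phi-S_7)^+\qquad\text{whenever }q_{\lK}\ge\phi .
\end{equation}
By Proposition~\ref{p3}(b), the integral of $(\phi-S_7)^+$ over the script $\Sigma$ is positive from every primed state. It is a continuous function of the durations and of the initial finite densities of the evaluator. By compactness, there is $\delta>0$ such that the integral is at least $\delta$ over every $\delta$-copy of $\Sigma$.

Let $T_0$ be the time at which $\lceil\Theta/\delta\rceil$ disjoint $\delta$-copies, all beginning after time $4\phi$, have been completed. It depends only on the weather, and by (R) it has an exponentially decaying tail. By \eqref{Kdot}, $q_{\lK}\le\phi$ from time $T_0$ on. Then $q_{\lK}+q_{\lB}+q_{\lX}\le2\phi+7\le4\phi$, so $\lB$ is unimpeded by \eqref{M1}.

It follows that $(q_{\lB}-2)^+\le2e^{-(t-T_0)}$, and so $4-q_{\lB}\ge3/2$ from time $T_0+2$ on. For $a\le1$, we have $\dot q_{\lA}\le1$ before that time, and $\dot q_{\lA}\le-1/2$ afterwards whenever $q_{\lA}\ge3/2$. Hence, for all $t$,
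\[
Q_{\lA}(t)\le\max\Big\{\frac32,\ q_{\lA}(0)+\frac32(T_0+2)-\frac t2\Big\}.
\]
For small $\beta'>0$ this gives $\limsup_t\mathbb E[e^{\beta'Q_{\lA}(t)}]\le e^{3\beta'/2}$, from every initial condition. Proposition~\ref{p2}(c) and \eqref{convex} complete the proof of (ii).

Finally, suppose that an algorithm approximates throughput within a factor $\kappa\ge1$, and take $\varepsilon<\kappa^{-2}$. On $\mathcal N_2(\varepsilon)$, its output is below $1/\kappa$ in case (i) and at least $1/\kappa$ in case (ii). This contradicts (U). \qed

\end{document}
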